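# HOW CLOSELY CAN EMPIRICAL LAGRANGE MULTIPLIERS BE TRACKED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-driven network controllers price their queues with the Lagrange multiplier that is optimal for the states observed so far. Online SAGA approximates this multiplier to statistical accuracy using a constant number of gradient evaluations per sample. This paper determines the best accuracy attainable with such a budget, counted on average. The states are i.i.d., and the sample dual functions are smooth and strongly concave on a bounded multiplier set, with a condition number bound of at least three. With nondegenerate gradient noise, the minimax mean-square error over slots $N<t\le 2N$ has order $N^{-2}$ for one queue, $N^{-2}\log\log N$ for two queues, and $N^{-2}\log N$ for any fixed number of three or more. When the number of queues and the noise covariance are unrestricted, it has order $N^{-2}\log^2N$. The lower bounds hold for all randomized gradient-based learners, and a multiscale variance reduction scheme attains them.

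**Index Terms:** Network resource allocation, empirical risk minimization, variance reduction, oracle lower bounds, random walks.

## 1. INTRODUCTION

Learning Lagrange multipliers from data can reduce the delay of queue-based resource allocation. The scheme of Huang, Liu and Hao [3] does so by solving an empirical dual problem in every slot. Chen, Mokhtari, Wang, Ribeiro and Giannakis [1, 2] replaced this expensive step with online SAGA, which uses a few gradient evaluations per datum. Their Theorem 2 bounds the optimization error after $N$ samples by the statistical accuracy, taken there to be $O(1/\sqrt N)$. Yet one new sample moves the empirical multiplier by a squared distance of only $O(1/N^2)$. This raises the question of how faithfully a cheap learner can imitate exact re-solving.

Work on the learning side leaves this question open. The dynaSAGA method [4] reaches optimization error $O(1/N)$ when the statistical accuracy has that order. Streaming SVRG [5] matches the leading term of the empirical minimizer's risk under additional regularity. For samples in arbitrary order, Mavrothalassitis et al. [6] solve all prefix problems to accuracy $\varepsilon$ with $\tilde O(N\varepsilon^{-1/3}+\varepsilon^{-1/2})$ evaluations, which is $\tilde O(N^{5/3})$ at $\varepsilon=N^{-2}$. Their lower bound concerns linear-span methods on worst-case sequences.

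Under the assumptions of Section 3, this paper makes three contributions.

c1) A learner using two gradient evaluations per sample on average tracks the empirical multiplier with mean-square error $O(N^{-2}\log^2N)$, whatever the number of queues. No learner with a constant budget improves on this order for all network sizes.

c2) For a fixed number $d$ of queues and nondegenerate noise, the optimal error is $N^{-2}$ times $1$, $\log\log N$ or $\log N$, according as $d=1$, $d=2$ or $d\ge3$. Thus a constant budget can guarantee accuracy on the scale of a single sample only when there is one queue.

c3) The lower bounds rest on an information inequality for adaptive measurements. It applies to sample functions that are rough at many scales yet have uniformly bounded Hessians.

Several ingredients come from elsewhere. The learner combines SVRG control variates [7] with multilevel estimation [8] and tree-based variance reduction [9]. Its analysis uses stability arguments [12, 13], the square summability of second differences of Lipschitz maps [10], and a range estimate for random walks in the style of [11]. The lower bounds use the van Trees method [14], and adapt ideas on Fisher information under communication limits [15] and on Gaussian matrix-vector queries [16]. The singular values that produce $\log^2N$ play the same role in private continual counting [17].

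## 2. NETWORK RESOURCE ALLOCATION

Consider $d$ queues evolving as $\mathbf q_{t+1}=[\mathbf q_t+\mathbf A\mathbf x_t+\mathbf c_t]^+$. The state $s_t$ specifies the arrivals $\mathbf c_t$ and the cost $\Psi_t$ of the allocation $\mathbf x_t\in\mathcal X$. The sample dual function is
$$D_t(\lambda):=\min_{\mathbf x\in\mathcal X}\ \Psi_t(\mathbf x)+\lambda^\top(\mathbf A\mathbf x+\mathbf c_t).$$
Evaluating its gradient amounts to solving one allocation problem.

Multipliers are sought in a known compact convex set $\Lambda$ with nonempty interior. Write
$$f_t:=-D_t,\qquad F_t:=\frac1t\sum_{i\le t}f_i,\qquad F:=\mathbb Ef_1 .$$
Let $\lambda_t^*$ and $\lambda^*$ minimize $F_t$ and $F$ over $\Lambda$.

In slot $t$, a *learner* may query $\nabla f_i(\lambda)$ for any $i\le t$ and $\lambda\in\Lambda$, and then outputs $\lambda_t\in\Lambda$. It has no other access to the samples. Its queries may be adaptive and randomized, and its memory and other computation are unlimited.

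Let $N\ge16$ be a power of two. The learner has *budget* $K$ if, on every admissible problem, it makes at most $2KN$ queries in expectation through slot $2N$. Online SAGA with one initialization and one iteration per datum has $K=2$. The learner's *tracking error* is
$$\max_{N<t\le2N}\mathbb E\|\lambda_t-\lambda_t^*\|^2. \tag{1}$$

## 3. DATA-DRIVEN MULTISCALE TRACKING

The results use the following conditions.

**Assumption 1.** The states are i.i.d.

**Assumption 2.** On $\Lambda$, every $f_t$ is $1$-strongly convex, has a $\kappa$-Lipschitz gradient, and satisfies $\|\nabla f_t\|\le1$.

**Assumption 3.** For some $\nu>0$, $\operatorname{Cov}(\nabla f_t(\lambda))\succeq\nu I$ for all $\lambda\in\Lambda$.

Assumption 2 is condition (as4) of [2] on a bounded set, together with a gradient bound. The two unit constants are normalizations. Assumption 3 holds, for example, when the arrivals have nonsingular covariance and are independent of the costs.

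Let $\mathcal R_d(N,K)$ be the minimax value of (1), over learners with budget $K$ and $d$-queue problems satisfying Assumptions 1–3. Let $\mathcal R_\infty(N,K)$ be the supremum over $d$ of the same quantity without Assumption 3. Constants $c,C>0$ may depend on $\kappa$, and in statements about fixed $d$ also on $d$ and $\nu$. They never depend on $N$ or $K$.

The learner first reduces the growing problem to linear perturbations of a fixed one. Put $M=N/2$. Let $y_0$ be the output of one pass of projected stochastic gradient descent over $f_1,\dots,f_M$, with stepsizes $1/(i+\kappa)$. Define
$$a_i:=\nabla f_i(y_0),\qquad \bar a_t:=\frac1t\sum_{i\le t}a_i,\qquad b_t:=\bar a_t-\bar a_M,$$
$$T(b):=\arg\min_{\lambda\in\Lambda}\ F_M(\lambda)+b^\top\lambda .$$
Lemma 1 shows that it suffices to track $T(b_t)$. The *tilt* $b_t$ behaves like a random walk. It moves about $r_j$ in $k_j$ slots, where
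$$k_j:=4^{-j}N,\qquad r_j:=\sqrt{k_j}/N=2^{-j}/\sqrt N,\qquad 0\le j\le n:=\lfloor\log_4N\rfloor .$$

The learner keeps nodes at levels $0,\dots,J$. A node has a tilt $b$ and stores a pair $(y,p)$, with $y\approx T(b)$ and $p\approx\nabla F_M(y)$. It has two parents at the preceding level, which may coincide. Both parents of a level-$0$ node are the root, which has tilt $-\bar a_M$ and stores the exact pair $(y_0,\bar a_M)$. There are two layouts.

*Time layout, for unrestricted $d$.* The level-$j$ nodes are the slots $\tau\in\{N,N+k_j,\dots,2N\}$, with tilts $b_\tau$. Both parents are the latest level-$(j-1)$ node not after $\tau$. Slot $t$ is served by the latest level-$J$ node not after $t$.

*Space layout, for fixed $d$.* Draw $U$ uniformly from $[0,r_0]^d$. The level-$j$ nodes have tilts $b=U+r_jl$ with $l\in\mathbb Z^d$. The parents have tilts $b\pm r_je$, where $e=l\bmod2\in\{0,1\}^d$. Slot $t$ is served by the level-$J$ node nearest to $b_t$.

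A node whose parents store $(y',p')$ and $(y'',p'')$ uses the estimator
$$G(\lambda):=\frac{p'+p''}2+\nabla f_i(\lambda)-\frac{\nabla f_i(y')+\nabla f_i(y'')}2, \tag{2}$$
with $i$ drawn afresh and uniformly from $\{1,\dots,M\}$.

In the space layout, set $S=C_0$ for $d=1$ and $S=C_0\log\log N$ for $d=2$. In all other cases set $S=C_0\log N$. Let $m_j:=\lfloor Kk_j/(12S)\rfloor$, and let $J$ be the largest $j\le n$ with $m_j\ge C_0$. Here $C_0$ is a sufficiently large constant.

> **Algorithm 1: Multiscale tracking**
>
> 1. **Offline:** compute $y_0$ and $a_1,\dots,a_N$.
> 2. **For** $t=N+1,\dots,2N$, carry out steps 3–5.
> 3. Query $a_t$, update $b_t$, and find the node serving $t$.
> 4. Compute this node and its ancestors, parents first, skipping those already stored. For a level-$j$ node with tilt $b$:
>    - Start at $(y'+y'')/2$ and take $m_j$ projected steps along $-(G(\cdot)+b)$, with stepsizes $4/(l+16\kappa^2)$ for $l=0,1,\dots$. Store the last iterate as $y$.
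>    - Store the average of $m_j$ fresh copies of $G(y)$ as $p$.
> 5. Output the point $y$ of the serving node as $\lambda_t$.

The rates are expressed through the following factor.

| $d$ | $1$ | $2$ | fixed $d\ge3$ | $\infty$ |
|---|---|---|---|---|
| $\Gamma_d(N)$ | $1$ | $\log\log N$ | $\log N$ | $\log^2N$ |

**Theorem 1.** *For $K\ge2$ and $d\in\{1,2,\dots,\infty\}$, Algorithm 1 gives*
$$\mathcal R_d(N,K)\le\frac C{N^2}\Big(1+\frac{\Gamma_d(N)}K\Big).$$

**Theorem 2.** *Let $d$ be finite, $\kappa\ge3$, $\nu\le1/(16d)$ and $K\ge2$. For $N\ge N_0(d,K)$,*
$$\mathcal R_1(N,K)\ge\frac c{K^2N^2},\qquad \mathcal R_d(N,K)\ge\frac{c\,\Gamma_d(N)}{KN^2}\quad(d\ge2).$$

**Theorem 3.** *Let $\kappa\ge3$ and $K\ge2$. For $N\ge N_0(K)$,*
$$\mathcal R_\infty(N,K)\ge\frac{c\log^2N}{KN^2}.$$

For each fixed $K\ge2$ in these parameter ranges, the theorems give $\mathcal R_d=\Theta(\Gamma_d(N)/N^2)$. The two logarithms in $\Gamma_\infty$ have different sources. One comes from adding errors over scales. It disappears in fixed dimension because a Lipschitz map is nearly affine at most scales. The other comes from sharing the budget among scales. It shrinks for $d\le2$ because the walk is recurrent, so stored nodes are reused.

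**Remark 1 (optimization error).** The error $F_t(\lambda_t)-F_t(\lambda_t^*)$ used in [1] is at least $\frac12\|\lambda_t-\lambda_t^*\|^2$. It is at most $\frac\kappa2\|\lambda_t-\lambda_t^*\|^2$ when $\lambda_t^*$ is interior. Suppose $\lambda^*$ is a fixed distance from the boundary, as in Section 4. By McDiarmid's inequality, $\lambda_t^*$ is then interior except with exponentially small probability. The same four rates therefore hold for this error.

**Remark 2 (queues).** The controller of [1] updates its queues by $\mathbf q\mapsto[\mathbf q+\nabla D_t(\lambda+\mu\mathbf q-\boldsymbol\theta)]^+$, where $\lambda$ is the learned multiplier. If $\nabla D_t$ is globally $L$-Lipschitz and $\mu\le2/L$, this map is nonexpansive in $\mathbf q$ and $L$-Lipschitz in $\lambda$. Run it from the same queues with Algorithm 1 and with exact re-solving. Over the whole window of $N$ slots, the expected maximum distance between the two queue vectors is $O(L\sqrt{\Gamma_d(N)})$. A tracking error of $O(1/N)$ would give only $O(L\sqrt N)$.

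## 4. WORST-CASE NETWORKS

Both examples use the ball $\Lambda=\{\|\lambda\|\le1/4\}$ and the functions
$$f(\lambda)=\|\lambda\|^2-z^\top\lambda+\varphi(\lambda). \tag{3}$$
The random elements $z$ and $\varphi$ are independent. They satisfy $\|z\|\le1/4$, $\|\nabla^2\varphi\|\le1$ everywhere, and $\|\nabla\varphi\|\le1/4$ on $\Lambda$. Assumption 2 then holds with $\kappa=3$.

These functions arise from $d$ parallel servers. Let $\psi$ be the convex conjugate of $\|\lambda\|^2+\varphi(\lambda)$, which is smooth and strongly convex. Take
$$\mathbf A=-I,\qquad \mathcal X=[0,2]^d,\qquad \mathbf c=\mathbf 1+z,\qquad \Psi(\mathbf x)=\psi(\mathbf x-\mathbf 1)+\mathbf 1^\top\mathbf x .$$
For $\lambda\in\Lambda$, the dual function at the positive multiplier $\mathbf 1+\lambda$ equals $-f(\lambda)$ up to a constant.

**Many queues.** Write $\lambda=(u,w)\in\mathbb R^{4N^2}\times\mathbb R^m$. Let $4z$ be a uniformly chosen coordinate vector of the $u$-space. Given an $m\times4N^2$ parameter matrix $\theta$, each sample draws $g\sim\mathcal N(\theta,I)$ and sets $B=g/\sqrt m$. Define
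$$\varphi(u,w)=\tfrac12w^\top Bu\cdot\mathbb 1\{\|B\|\le2\}. \tag{4}$$

**A fixed number of queues.** Let $z$ be uniform on $\{\pm1/(4\sqrt d)\}^d$, which gives Assumption 3. Use levels $j_0\le j\le j_1$, where $j_0$ is chosen in Appendix D. Take $j_1=j_0$ if $d=1$, and $j_1=\lfloor n/2\rfloor$ otherwise. Put
$$\gamma_j=\begin{cases}2^j,&d=1,\\ j,&d=2,\\ 1,&d\ge3,\end{cases}\qquad \Gamma=\sum_{j=j_0}^{j_1}\frac1{\gamma_j},\qquad \beta_j^2=\frac1{\gamma_j\Gamma}.$$

An interval $I$ of levels has weight $v_I=\sum_{j\in I}\beta_j^2$. Consecutive values of $\beta_j^2$ differ by a factor of at most two. Hence every nonsingleton interval splits into two intervals, each with at most $5/6$ of its weight. Splitting repeatedly gives a binary tree of intervals with
$$v_I\le(5/6)^{\operatorname{depth}(I)},\qquad \sum_Iv_I^2\le6. \tag{5}$$

Fix a shift $U$. The level-$j$ *cells* are the half-open cubes of the grid $U+r_j\mathbb Z^d$ that meet $\Lambda$. Let $\phi$ be smooth, supported inside $(-\frac12,\frac12)^d$, and equal to $y_1^2/2$ on $[-\frac14,\frac14]^d$. For a level-$j$ cell $Q$ with center $o_Q$, put
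$$\phi_Q(\lambda)=r_j^2\,\phi\big((\lambda-o_Q)/r_j\big).$$
The *core* of $Q$ is the concentric cube of side $r_j/2$.

Given parameters $(\theta_Q)$, each sample draws independent coefficients $g_Q\sim\mathcal N(\theta_Q,1)$ and independent standard Gaussian $d\times d$ matrices $\zeta_{I,Q}$. Let $A$ be a large constant. A cell $Q$ at level $l$, contained in the cells $Q_j$ for $j\le l$, undergoes the following tests.

(i) For $I=\{l\}$: $\ |\beta_lg_Q|\le Av_I^{1/4}$.

(ii) For each nonsingleton tree interval $I$ ending at $l$: $\ \|W_{I,Q}+v_I^{1/3}\zeta_{I,Q}\|\le Av_I^{1/4}$, where
$$W_{I,Q}:=\sum_{j\in I}\beta_jg_{Q_j}\nabla^2\phi_{Q_j}(o_Q).$$

(iii) For the same intervals: $\ \|v_I^{1/3}\zeta_{I,Q}\|\le Av_I^{1/4}$.

A cell is *alive* if it and all cells containing it pass their tests. With $j(Q)$ the level of $Q$, define
$$\varphi=a\sum_{Q\text{ alive}}\beta_{j(Q)}\,g_Q\,\phi_Q,\qquad a=c/A. \tag{6}$$
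The tests keep the Hessian bounded. The added noise prevents their outcomes from revealing much about $\theta$.

## 5. CONCLUSIONS

With a constant average number of gradient evaluations per datum, the learning guarantee of online SAGA can be improved to order $\Gamma_d(N)/N^2$, and no further, in the model above. The upper bounds use an expected total budget, whereas online SAGA spends a fixed amount per slot. The lower bounds cover both kinds of budget. For $d\ge2$ the dependence on $K$ is also sharp as $N\to\infty$. For $d=1$ that dependence is not determined here.

## APPENDIX A. PROOF OF THEOREM 1

We may assume that $N$ is large, since $\Lambda$ has diameter at most two. We repeatedly use a standard fact. If $h,h'$ are $1$-strongly convex on $\Lambda$ with minimizers $y,y'$, then
$$\|y-y'\|\le\|\nabla h(y)-\nabla h'(y)\|. \tag{7}$$
In particular, $T$ is $1$-Lipschitz.

**Lemma 1.** *For $N\le t\le2N$, we have $\mathbb E\|T(b_t)-y_0\|^2\le C/N$ and $\mathbb E\|T(b_t)-\lambda_t^*\|^2\le C/N^2$.*

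*Proof.* Call a statistic $y\in\Lambda$ *stable* if replacing one sample moves it by at most $C/N$, and $\mathbb E\|y-\lambda^*\|^2\le C/N$.

A projected gradient step of size $\eta\le1/\kappa$ is a $(1-\eta)$-contraction. Replacing a sample therefore moves $y_0$ by at most $2/(M+\kappa)$. The mean-square distances of its iterates from $\lambda^*$ obey $e_{i+1}\le(1-2\eta_i)e_i+\eta_i^2$. Hence $y_0$ is stable.

It follows that $b_t$ has bounded differences $C/N$. Comparing with the gradients at $\lambda^*$ gives $\mathbb E\|b_t\|^2\le C/N$. By (7), $T(b_t)$ is stable, which proves the first claim.

Put $\xi_i(\lambda)=\nabla(f_i-F)(\lambda)-\nabla(f_i-F)(\lambda^*)$ and $\bar\xi_\tau=\tau^{-1}\sum_{i\le\tau}\xi_i$. We claim that for stable $y$,
$$\mathbb E\|\bar\xi_\tau(y)\|^2\le C/N^2,\qquad M\le\tau\le2N. \tag{8}$$

Let $\mathbb E_i$ integrate out $s_i$, and let $\chi_i=(1-\mathbb E_i)\xi_i(y)$. The map $\xi_i$ is $2\kappa$-Lipschitz and has mean zero at each fixed point. Stability therefore gives
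$$\|\mathbb E_i\xi_i(y)\|\le C/N,\qquad \mathbb E\|\chi_i\|^2\le C/N,\qquad \|(1-\mathbb E_l)\chi_i\|\le C/N\quad(l\ne i).$$
The operators $1-\mathbb E_i$ are commuting orthogonal projections. So for $l\ne i$,
$$\mathbb E\langle\chi_i,\chi_l\rangle=\mathbb E\langle(1-\mathbb E_l)\chi_i,(1-\mathbb E_i)\chi_l\rangle\le C/N^2 .$$
Expanding the square proves (8).

Finally, with $y=T(b_t)$, inequality (7) gives
$$\|y-\lambda_t^*\|\le\|\bar\xi_t(y)-\bar\xi_M(y)-\bar\xi_t(y_0)+\bar\xi_M(y_0)\|.$$
Apply (8) to each term. ∎

Define the $(1+\kappa)$-Lipschitz map
$$H(b):=\Big(T(b),\ \big(M^{-1/2}\nabla f_i(T(b))\big)_{i\le M}\Big).$$
The *defect* of a node with tilt $b$ and parent tilts $b',b''$ is $\|H(b)-\frac12(H(b')+H(b''))\|^2$. Fix a slot $t$. Let $\Delta_j$ be the largest defect at level $j$ among its serving node and that node's ancestors.

**Lemma 2.** *Given the data and the grid, the serving node satisfies*
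$$\mathbb E\|y-T(b)\|^2\le C\sum_{j\le J}\Delta_j/m_j.$$

*Proof.* Consider one level-$j$ node, and condition on its parents. The estimator (2) has mean $\nabla F_M(\lambda)+\varepsilon$, where $\varepsilon$ is the average of the parents' gradient errors. Let $\sigma^2$ be the variance of $G(T(b))$. Let $e_l$ be the mean-square distance of the $l$th iterate from $T(b)$.

The point $T(b)$ is fixed by an exact projected step. Strong convexity thus gives, for $\eta\le1/(4\kappa^2)$,
$$\begin{aligned}e_{l+1}&\le(1-\eta)e_l+\eta\|\varepsilon\|^2+2\eta^2\big(\kappa^2e_l+\|\varepsilon\|^2+\sigma^2\big)\\&\le(1-\eta/2)e_l+2\eta\|\varepsilon\|^2+2\eta^2\sigma^2 .\end{aligned}$$
With the chosen stepsizes, induction yields
$$e_l\le4\|\varepsilon\|^2+\frac{16\kappa^2e_0+32\sigma^2}{l+16\kappa^2}.$$
The stored gradient has mean-square error at most $\|\varepsilon\|^2+2(\kappa^2e_{m_j}+\sigma^2)/m_j$. Also, $e_0+\sigma^2$ is at most $C$ times the sum of the node's defect and its parents' squared point errors.

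Let $u_j$ and $w_j$ be the largest mean-square point and gradient errors among the relevant level-$j$ nodes, with $u_{-1}=w_{-1}=0$. By convexity, $\mathbb E\|\varepsilon\|^2\le w_{j-1}$. Writing $\rho_j=C/m_j$, we obtain
$$u_j\le4w_{j-1}+\rho_j(u_{j-1}+\Delta_j),\qquad w_j\le w_{j-1}+\rho_j(u_j+u_{j-1}+\Delta_j).$$
Thus $u=\max_ju_j$ satisfies $u\le9u\sum_j\rho_j+5\sum_j\rho_j\Delta_j$. For large $C_0$ we have $\sum_j\rho_j\le1/18$, and the lemma follows. ∎

We next record three facts about the tilts. Put $\alpha=\nabla F(y_0)$. Given the first $M$ samples, the vectors $a_i-\alpha$ with $i>M$ are i.i.d., centered and bounded.

First, for $M\le\tau\le t$,
$$b_t-b_\tau=\frac1t\sum_{\tau<i\le t}(a_i-\alpha)-\frac{t-\tau}t(\bar a_\tau-\alpha). \tag{9}$$

Second, let $R:=1+\sqrt N\max_{N\le t\le2N}\|\bar a_t-\alpha\|$. Stability of $y_0$ and Doob's inequality bound its mean by a constant. McDiarmid's inequality then bounds each of its moments.

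Third, we use a theorem of Bonis [18]. Take $l$ i.i.d. centered vectors in $\mathbb R^d$ with identity covariance and finite fourth moment. Their sum divided by $\sqrt l$ is within quadratic Wasserstein distance $C/\sqrt l$ of a standard Gaussian, where $C$ depends only on $d$ and a bound on that moment. Under Assumption 3, and given the first $M$ samples, this implies:

**(G)** A sum of any fixed number of the vectors $a_i-\alpha$, $i>M$, can be coupled with a centered Gaussian of the same covariance at mean-square distance at most $C$.

In the space layout, summing the distances from nodes to parents shows that every level-$j$ ancestor lies within $r_j$ of $b_t$ in the sup norm. There are at most $3^d$ such nodes.

**Lemma 3.** *The sum $V:=\sum_{j\le J}\mathbb E\Delta_j/r_j^2$ is at most $C\log N$ in the time layout, and at most $C$ in the space layout.*

*Proof.* Lemma 1 gives $\mathbb E\Delta_0\le Cr_0^2$ in both layouts. By (9), $\mathbb E\|b_t-b_\tau\|^2\le C(t-\tau)/N^2$ within the window. This settles the time layout.

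In the space layout, condition on the first $M$ samples, which fixes $H$. Since $U$ is uniform, the offsets of nearby nodes from $b_t$ are independent of the data. By (G), we may replace $b_t$ with a Gaussian $Z$ whose covariance is at least $\nu I/(4N)$. This costs a factor of two and an additive $C/k_j$ in the $j$th term, and $\sum_j1/k_j\le C$.

Fix $e\in\{0,1\}^d$, and put $L_j(x)=(H(x+r_je)-H(x))/r_j$. These maps are uniformly bounded. The parallelogram law gives
$$\frac{\|H(x+r_je)-2H(x)+H(x-r_je)\|^2}{r_j^2}=2\|L_j(x)\|^2+2\|L_j(x-r_je)\|^2-4\|L_{j-1}(x-r_je)\|^2 .$$
Translating $Z$ by $O(r_j)$ changes its law by $O(2^{-j})$ in total variation. Take $x$ to be $Z$ plus any offset of size $O(r_j)$. The expectation of the display is then at most
$$4\,\mathbb E\|L_j(Z)\|^2-4\,\mathbb E\|L_{j-1}(Z)\|^2+C2^{-j}.$$
This bound does not depend on the offset, and its sum over $j$ telescopes to at most $C$. Multiply by $3^d$ and sum over $e$. ∎

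**Lemma 4.** *If $\mathcal N_j$ level-$j$ nodes are computed, then $\sum_j4^{-j}\mathbb E\mathcal N_j\le S$ for large $C_0$.*

*Proof.* In the time layout, $\mathcal N_j\le4^j+1$.

In the space layout, enlarge $\mathcal N_j$ to count all level-$j$ nodes within $r_j$ of the path. Divide the window into $4^j$ blocks of length $k_j$. By (9), the displacement within a block is at most $r_j(X+R)$. Here $X$ is the largest norm of a partial sum in the block, divided by $\sqrt{k_j}$, and it has bounded moments. The block contributes at most $C(X+R)^d$ nodes, so
$$\mathbb E\mathcal N_j^2\le C16^j. \tag{10}$$
This settles $d\ge3$. For $d=1$, use $\mathcal N_j\le C2^jR$.

Let $d=2$, and put $h=\min\{2^{j/2},c'k_j\}$ for a small constant $c'$. Only boundedly many levels have $h<2$, and (10) covers them. At the other levels, (G) gives for $k_j\le l\le hk_j$
$$\Pr\Big\{\Big\|\sum_{i=\tau+1}^{\tau+l}(a_i-\alpha)\Big\|\le\sqrt{k_j}\Big\}\ge\frac{ck_j}l-\frac C{k_j}\ge\frac{ck_j}{2l}.$$

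For the analysis, extend the sample sequence to slot $3N$. Suppose the path first comes within $r_j$ of a given node at slot $\tau$, and that $\sqrt N\|\bar a_\tau-\alpha\|\le2^{j/2}$. The last term of (9) then stays at most $r_j$ for $hk_j$ slots. Summing the last display over $l$, the path spends a conditional expected time of at least $ck_j\log h$ within $3r_j$ of that node.

These occupation times add up to at most $CN$ over all nodes. The expected number of such nodes is therefore at most $C4^j/\log h$. Other nodes are reached only when $R>2^{j/2}$. By (10) and Cauchy–Schwarz, they contribute at most $C4^j2^{-j/2}$. Hence
$$4^{-j}\mathbb E\mathcal N_j\le\frac C{1+\min\{j,n-j\}},$$
and these bounds sum to $O(\log\log N)$. ∎

*Completion of the proof.* A level-$j$ node costs at most $6m_j$ queries. By Lemma 4, the expected total is at most $5N/2+KN/2\le2KN$.

The serving tilt is within mean-square distance $Cr_J^2$ of $b_t$, and the choice of $J$ gives $r_J^2\le C(1+S/K)/N^2$. Also $r_j^2/m_j\le24S/(KN^2)$. Lemmas 1–3 now give
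$$\mathbb E\|\lambda_t-\lambda_t^*\|^2\le\frac C{N^2}\Big(1+\frac{S(1+V)}K\Big)\le\frac C{N^2}\Big(1+\frac{\Gamma_d(N)}K\Big).\qquad∎$$

## APPENDIX B. AN INFORMATION INEQUALITY

Let $\theta=(\theta_\alpha)$ have finitely many independent coordinates. Each has either a standard Gaussian prior, or a density proportional to $\cos^2(\pi x/2h)$ on some interval $[-h,h]$. The prior Fisher information $\iota_\alpha$ is $1$ or $\pi^2/h^2$, respectively.

Given $\theta$, sample $i$ holds independent vectors $g_i\sim\mathcal N(\theta,I)$ and $\zeta_i\sim\mathcal N(0,I)$. At each step, a *protocol* adaptively chooses a sample $i$ and one of three observations.

- An exact measurement $x^\top g_i$, at price $1$.
- A noisy measurement $x^\top g_i+\zeta_{i,l}$, at price $\|x\|^2$. Each coordinate $\zeta_{i,l}$ appears in at most one such measurement.
- A *message*, meaning any finite-valued function of $(g_i,\zeta_i)$. Its price is $\log(1/q(\text{value}))$, where $q$ is a subprobability vector chosen from the past.

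**Lemma 5.** *Suppose the protocol stops almost surely and has expected total price at most $\Pi$. Let $X_k(\theta)$ be finitely many targets, each assigned to a coordinate $\alpha(k)$. Assume they are linear, or smooth with compactly supported priors. Put*
$$s_\alpha:=\Big(\sum_{k:\alpha(k)=\alpha}(\mathbb E\,\partial_\alpha X_k)^2\Big)^{1/2}.$$
*Then all bounded estimators based on the transcript satisfy*
$$\sum_k\mathbb E(\hat X_k-X_k)^2\ge\frac{(\sum_\alpha s_\alpha)^2}{8\Pi+\sum_{\alpha:s_\alpha>0}\iota_\alpha}. \tag{11}$$

*Proof.* First fix $\theta$. Let $\omega$ be the standard Gaussian vector that collects all $g_i-\theta$ and $\zeta_i$. Let $P$ project onto the $g$-coordinates, and let $\mathcal T$ be the transcript. We show that
$$\mathbb E\|P\,\mathbb E[\omega\mid\mathcal T]\|^2\le8\,\mathbb E[\text{price}]. \tag{12}$$
By martingale convergence, it suffices to treat a bounded number of steps.

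Orthonormalize the linear measurements in order, dropping redundant ones. They then read $Y=O\omega$, where the transcript determines $O$. Let $\pi(\mathcal T)$ be the probability that a standard Gaussian conditioned on $O\omega=Y$ produces the recorded messages.

The transcript has density $\mathcal N(Y;0,I)\,\pi(\mathcal T)$, and the posterior is that conditioned Gaussian restricted to the message event. Both statements follow by induction: a message splits the event, and a measurement disintegrates the Gaussian along one more direction.

Conditioning a standard Gaussian on an event of probability $\pi$ moves its mean by at most $\sqrt{2\log(1/\pi)}$. With $\Sigma=OPO^\top$, this gives
$$\|P\,\mathbb E[\omega\mid\mathcal T]\|^2\le2Y^\top\Sigma Y+4\log(1/\pi). \tag{13}$$

For comparison, run the protocol with $\omega\sim\mathcal N(0,I+P)$ and with each message drawn from its vector $q$. This gives the subprobability density $e^{-\ell}\mathcal N(Y;0,I+\Sigma)$, where $\ell$ is the total price of the messages. Relative entropy is nonnegative and $0\preceq\Sigma\preceq I$, so
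$$\mathbb E\log(1/\pi)+\tfrac14\mathbb E\,Y^\top\Sigma Y\le\mathbb E\ell+\tfrac12\mathbb E\operatorname{tr}\Sigma. \tag{14}$$

Let $E$ have the noisy functionals as its rows. Their noise coordinates are distinct, so $EE^\top\succeq I$. The projection onto their span is therefore at most $E^\top E$, and it contributes at most $\sum\|x\|^2$ to $\operatorname{tr}\Sigma$. Each exact measurement adds at most one. Combining this with (13) and (14) proves (12).

Given $\theta$ and any partial transcript, the samples remain independent. Each step therefore changes the posterior mean of only one sample, so the posterior-mean martingales of different samples are orthogonal. Define
$$\mathcal I_\alpha:=\mathbb E\Big(\sum_i\mathbb E[g_{i,\alpha}-\theta_\alpha\mid\theta,\mathcal T]\Big)^2 .$$
Averaging (12) over $\theta$ gives $\sum_\alpha\mathcal I_\alpha\le8\Pi$.

Let $S_\alpha$ be the $\theta_\alpha$-derivative of the log joint density of $(\theta,g,\zeta)$. Integration by parts gives $\mathbb E[(\hat X_k-X_k)S_\alpha]=\mathbb E\,\partial_\alpha X_k$. The conditional expectation of $S_\alpha$ given $(\theta,\mathcal T)$ has second moment $\mathcal I_\alpha+\iota_\alpha$. By Cauchy–Schwarz, the left side of (11) is at least $\sum_\alpha s_\alpha^2/(\mathcal I_\alpha+\iota_\alpha)$. A second application of Cauchy–Schwarz gives (11). ∎

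## APPENDIX C. PROOF OF THEOREM 3

Use (4) with a standard Gaussian prior on $\theta$, and let $\mathcal R$ be the learner's worst-case tracking error. With probability at least $1/2$, the vectors $z_1,\dots,z_{2N}$ are distinct. Condition on this event, which at most doubles the expected error and the expected number of queries. Reveal all $z_i$ to the learner.

A gradient query can be answered with one binary message, saying whether $\|B_i\|\le2$, and $m+4N^2$ exact measurements. For large $m$, its price is at most $2m$.

Put $Z_t=4\sum_{i\le t}z_i$ and $\bar B_t=t^{-1}\sum_{i\le t}B_i$. Let $m\to\infty$ with $N$ fixed. In probability, $B_i^\top B_i\to2I$ and $\bar B_t^\top\bar B_t\to(1+1/t)I$. In particular, the probability of any truncation in (4) tends to zero.

The unconstrained minimizer of $F_t$ lies in $\Lambda$, because $\|\nabla F_t(0)\|\le1/4$. Without truncation it satisfies
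$$w_t^*=-\tfrac14\bar B_tu_t^*,\qquad\big(2I-\tfrac18\bar B_t^\top\bar B_t\big)u_t^*=\frac{Z_t}{4t}.$$
Hence $(30t-2)w_t^*+\bar B_tZ_t\to0$ in probability. Its fourth moments are bounded, so it also converges in mean square.

Moreover, $\mathbb E\|(\bar B_t-\theta/\sqrt m)Z_t\|^2=\|Z_t\|^2/t=1$. For large $m$, the $w$-part of the learner's output therefore satisfies
$$\mathbb E\big\|-(30t-2)w_t-\theta Z_t/\sqrt m\big\|^2\le CN^2\mathcal R+C. \tag{15}$$

Among its rows, the matrix $Z=[Z_{N+1},\dots,Z_{2N}]$ contains the $N\times N$ triangular matrix of ones. Its singular values thus satisfy
$$\sigma_k\ge\Big(2\sin\frac{(2k-1)\pi}{4N+2}\Big)^{-1}\ge\frac N{\pi k},\qquad1\le k\le N.$$
In the singular bases of $Z$, the entries of $\theta Z/\sqrt m$ are $\sigma_k\theta'_{l,k}/\sqrt m$. Here $\theta'$ is a rotation of $\theta$, and the Gaussian model is invariant under this rotation.

Apply Lemma 5 to these $mN$ targets, given the $z_i$ and the learner's random seed. Then average using Jensen's inequality. Together with (15), this gives
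$$N(CN^2\mathcal R+C)\ge\frac{m(\sum_k\sigma_k)^2}{64mKN+mN}\ge\frac{cN\log^2N}K .$$
For $N\ge N_0(K)$, the additive constant is negligible and the theorem follows. ∎

## APPENDIX D. PROOF OF THEOREM 2

Use (6), with $U$ uniform on $[0,r_0]^d$. Give each level-$j$ parameter the $\cos^2$ prior of half-width $\sqrt{n/k_j}$, so that $\iota_Q=\pi^2k_j/n$. For large $N$, every level used has $k_j\ge\sqrt N$. Reveal $U$ and all $z_i$ to the learner.

**Step 1: the example is admissible.** The alive cells containing a point $\lambda$ occupy an initial segment of the levels. This segment is a disjoint union of tree intervals of distinct depths.

Take a nonsingleton interval $I$ in this union. Let $l$ be its last level, and let $Q\ni\lambda$ be the level-$l$ cell. Tests (ii) and (iii) give $\|W_{I,Q}\|\le2Av_I^{1/4}$. By test (i), moving from $o_Q$ to $\lambda$ changes the $j$th summand of $W_{I,Q}$ by at most $CAv_I^{1/4}2^{j-l}$.

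Thus $I$ contributes at most $CaAv_I^{1/4}$ to $\|\nabla^2\varphi(\lambda)\|$. Test (i) gives the same bound for singletons. By (5), a small enough constant in $a=c/A$ ensures $\|\nabla^2\varphi\|\le1$.

Test (i) also gives $\|\nabla\varphi\|\le Cr_{j_0}\le1/4$ everywhere. In particular, the unconstrained minimizer of each $F_t$ lies in $\Lambda$.

Given $\theta$, each tested quantity is Gaussian with second moment at most $Cv_I^{2/3}$. Apply Markov's inequality to its 36th moment. The test then fails with probability at most $\delta v_I^3$, where $\delta=(C/A)^{36}$. By (5), any given cell is dead with probability at most $12\delta$.

**Step 2: a query has bounded expected price.** Consider a query of sample $i$ at $\lambda$. Call a cell containing $\lambda$ *old* if it contained an earlier query of that sample, and *new* otherwise. The old cells form an initial segment of the levels, and by induction we know which of them are alive. Given $\theta$, the variables attached to the new cells are independent of the past transcript.

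Answer the query in three stages.

1. For every tree interval containing both old and new levels, observe the entries of $v_I^{-1/3}W_{I,Q}+\zeta_{I,Q}$. These noisy measurements cost at most $Cv_I^{1/3}$. The intervals involved form a chain, so (5) bounds their total price by $C$.

2. All remaining tests at new cells involve only new variables. Send a message naming an interval with a failed remaining test, choosing one whose last level is smallest. If there is none, say so. Use $q(I)=v_I^2/12$ and $q(\text{none})=1/2$. Given the history before this query, the expected price is at most
$$\log2+\sum_I2\delta v_I^3\log(12/v_I^2)\le C.$$

3. The alive cells containing $\lambda$ are now known, so $d$ exact measurements determine $\nabla\varphi_i(\lambda)$.

The learner is thus simulated by a protocol with expected price at most $CKN$.

**Step 3: the optimum determines functions of $\theta$.** Put $\Phi=\mathbb E[\varphi\mid\theta]$ and $\mu_Q(\theta)=\mathbb E[g_Q\mathbb 1\{Q\text{ alive}\}\mid\theta]$. The function $\mu_{Q'}$ depends only on the parameters of cells $Q\supseteq Q'$. Differentiating the Gaussian density and applying Cauchy–Schwarz gives
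$$\Big|\frac{\partial\mu_{Q'}}{\partial\theta_Q}-\mathbb 1\{Q=Q'\}\Big|=\big|\mathbb E\big[g_{Q'}(g_Q-\theta_Q)\mathbb 1\{Q'\text{ dead}\}\mid\theta\big]\big|\le C\sqrt\delta .$$
The $\beta_j$ are nonincreasing and the $r_j$ are geometric. Hence, for $Q$ at level $j$,
$$\frac\partial{\partial\theta_Q}\partial_1\Phi(\lambda)=a\beta_j\big(\partial_1\phi_Q(\lambda)+O(\sqrt\delta\,r_j)\big). \tag{16}$$
Here $\partial_1$ is the derivative in the first coordinate of $\lambda$, and the implied constant does not depend on $A$.

By symmetry, $\mu_Q(0)=0$, so $|\mu_Q|\le C\sqrt{n/k_j}$. It follows that $\|\nabla\Phi\|\le Cn^{3/2}/N$ and $\|\nabla^2\Phi\|\le C\sqrt nN^{-1/4}$.

Define
$$x_t=\frac1{2t}\sum_{i\le t}z_i,\qquad y_t=x_t-\tfrac12\nabla\Phi(x_t).$$
Then
$$\nabla F_t(y_t)=\frac1t\sum_{i\le t}\big(\nabla\varphi_i(y_t)-\nabla\Phi(y_t)\big)+\nabla\Phi(y_t)-\nabla\Phi(x_t).$$
Given $\theta$, $U$ and the $z_i$, the summands are independent, centered and bounded by $Cr_{j_0}$. The last difference is $o(1/N)$. Strong convexity yields
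$$\mathbb E\|\lambda_t^*-y_t\|^2\le\big(C4^{-j_0}+o(1)\big)/N^2. \tag{17}$$

**Step 4: the path visits many cells.** At level $j$, split the window into $4^j$ blocks of length $k_j$. For a block $E$, let $h_E$ equal $\pm k_j^{-1/2}$ on its two halves and zero elsewhere. These Haar vectors are orthonormal across all blocks and levels.

Call $E$ *good* if $x_t$ stays in the core of one level-$j$ cell throughout $E$, and
$$\Big|\sum_th_E(t)\,x_{t,1}\Big|\ge\frac{r_j\sqrt{k_j}}{200}=\frac{4^{-j}}{200}. \tag{18}$$
We claim that each block is good with probability at least $c$, once $j_0$ and $N$ are large.

Let the block start after slot $\tau$. Then
$$\frac{x_t-x_\tau}{r_j}=\frac N{2\tau}\cdot\frac1{\sqrt{k_j}}\sum_{\tau<i\le t}z_i+\text{remainder},$$
where the remainder has expected supremum $O(2^{-j})$ over the block.

By Donsker's theorem, the normalized sum stays within $10^{-3}$ of the path $s\mapsto(s/10,0,\dots,0)$, $0\le s\le1$, with probability bounded below. For large $j_0$, this remains true if we also require the remainder to stay below $10^{-3}$. Independently, the shift $U$ places $x_\tau$ within $r_j/8$ of a cell center, in the sup norm, with probability $4^{-d}$. Since $N/(2\tau)\in[\frac14,\frac12]$, these events make the block good.

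Let $n_Q$ count the good blocks belonging to $Q$. Consider two level-$j$ blocks that are $l$ blocks apart. The binomial concentration bound, applied in each coordinate, shows that they start in the same cell with probability at most $Cl^{-d/2}$. Summing over level-$j$ cells,
$$\mathbb E\sum_Qn_Q\ge c4^j,\qquad\mathbb E\sum_Qn_Q^2\le C4^j\sum_{l\le4^j}l^{-d/2}\le C4^j\gamma_j .$$
Hölder's inequality gives
$$\mathbb E\sum_Q\sqrt{n_Q}\ge\frac{(\mathbb E\sum_Qn_Q)^{3/2}}{(\mathbb E\sum_Qn_Q^2)^{1/2}}\ge c\,4^j\gamma_j^{-1/2}. \tag{19}$$

**Step 5: conclusion.** Condition on $U$, the $z_i$ and the learner's seed. Assign each good block $E$ to the parameter of its cell $Q$, and set
$$X_E=\sum_th_E(t)\,\partial_1\Phi(x_t),\qquad\hat X_E=2\sum_th_E(t)\,(x_t-\lambda_t)_1 .$$
Bessel's inequality gives $\sum_E(\hat X_E-X_E)^2\le4\sum_t\|\lambda_t-y_t\|^2$.

On the core of $Q$, we have $\partial_1\phi_Q(x)=(x-o_Q)_1$. Choose $A$, depending only on $d$, so that $\delta$ is small. Then (16) and (18) give $|\mathbb E\,\partial X_E/\partial\theta_Q|\ge c\beta_j4^{-j}$. In the notation of Lemma 5, $s_Q\ge c\beta_j4^{-j}\sqrt{n_Q}$. By (19),
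$$\mathbb E\sum_Qs_Q\ge c\sum_j\beta_j\gamma_j^{-1/2}=c\sqrt\Gamma .$$

At most $4^j$ cells are used at level $j$, so their prior informations total at most $\pi^2N$. Apply Lemma 5 conditionally, and average using $\mathbb E[X^2/Y]\ge(\mathbb EX)^2/\mathbb EY$. With Step 2, this yields
$$\sum_{N<t\le2N}\mathbb E\|\lambda_t-y_t\|^2\ge\frac{c\,\Gamma}{KN}.$$
Combining this with (17), we obtain
$$N^2\mathcal R_d(N,K)\ge\frac{c\,\Gamma}K-C4^{-j_0}-o(1),$$
with constants independent of $j_0$.

Let $j_0$ be the least integer with $2^{j_0}\ge C_1K$, for a large constant $C_1$. If $d=1$, then $\Gamma=2^{-j_0}$, and the right side is at least $c/K^2$ for large $N$. If $d=2$, then $\Gamma\sim\log\log N$. If $d\ge3$, then $\Gamma$ has order $\log N$. This proves the theorem. ∎
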